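# Approximating the Loss Probability of a Finite FCFS Queue with Correlated Job Types Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Colored Markov-modulated fluid queues give the loss probability of a multi-type preemptive LCFS queue with room for $N$ jobs in a number of operations linear in $N$. We show that, unless P = PSPACE, the same queue under FCFS cannot even be solved approximately in polynomial time.

Fix a Poisson arrival rate $\lambda$ and a phase-type service distribution for each job type. The input consists of a finite Markov chain that generates the job types, and of the capacity $N$ in unary. If the mean service times are not all equal and the largest exceeds $1/\lambda$, then approximating the loss probability within some constant additive error is **PSPACE-hard**. In all other cases, any fixed additive error is achievable in polynomial time. With two exponential job types and rates depending on $\varepsilon$, it is PSPACE-hard to tell a loss probability of at most $\varepsilon$ from one of at least $1-\varepsilon$. For two types with different means, both exceeding $1/\lambda$, we also prove unconditionally that the stationary distribution need not have a matrix product form of polynomial order.

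## 1 Introduction

Matrix analytic methods solve many queues whose Markov chains are far too large for Gaussian elimination [11]. A prominent example is the single-server queue with correlated job types and type-dependent service times. Its state is a string of job types. With an infinite buffer, the FCFS version is nevertheless tractable through its workload or age process [9, 15].

A bound $N$ on the number of jobs breaks this approach, because the workload does not reveal whether the queue is full. Van Houdt [16] recently overcame this obstacle for preemptive LCFS service by introducing colored Markov-modulated fluid queues (MMFQs). They give the loss probability of the MMAP[L]/PH[L]/1/N/LCFS queue in a number of operations that is linear in $N$ and cubic in the number of phases. A Brownian counterpart, again for a stack of work, appears in [2]. This raises the question of whether the state-space explosion can also be avoided under FCFS.

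In this paper we answer this question negatively, unless P = PSPACE. **A single FCFS queue with Poisson arrivals and two exponential job types can carry out any polynomial-space computation** and display the answer in its loss probability. We determine exactly which arrival rates and phase-type service distributions make additive approximation hard. We also show, without any complexity assumption, that small matrix product forms do not exist in general.

The mechanism is blocking. A full queue admits one job per departure, so the jobs at its head determine which arrivals enter at its tail. This is enough to store and process information, although the arrival process never observes the queue.

Earlier hardness results use richer systems. Papadimitriou and Tsitsiklis [13] treat optimal control of queueing networks. Gamarnik [7] proves undecidability for stationary distributions of multidimensional constrained random walks and related queueing systems, and Gamarnik and Katz [8] do so for stability of multiclass networks. Our system has one buffer, no routing and no decisions.

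We borrow several ideas. Floyd and Jacobson [6] showed that periodic traffic can interact systematically with a drop-tail buffer. Restarting a noisy simulation of a space-bounded machine, so that its answer dominates the invariant measure, is a device used by Braverman, Rojas and Schneider [5]. Our refreshing and amplification of bits follow the design of dynamic computer memories. Bounding the order of a matrix product by a rank across a cut is a standard argument [12].

The paper is organized as follows. Section 2 defines the model, Section 3 states the results and Section 4 discusses special cases. Section 5 describes the full queue as a fluid queue with two colors. Sections 6 and 7 construct the arrival patterns, and Section 8 completes the proofs. Section 9 concludes. Two probabilistic estimates are deferred to the appendices.

## 2 The finite FCFS queue with Markovian job types

The queue has the following properties:

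- There is one FCFS server and room for $N$ jobs, including the job in service. An arrival that finds $N$ jobs is lost.
- Jobs arrive according to a Poisson process of rate $\lambda$.
- An independent, irreducible, finite Markov chain, the **type chain**, makes one step at each arrival. Each state carries a label in $\{1,\dots,L\}$, and the label of the new state is the type of the arriving job.
- Service times are independent given the types. A type-$\ell$ job has a phase-type (PH) service time with mean $s_\ell>0$.

This is a special case of the MMAP[L]/PH[L]/1/N/FCFS queue, where MMAP stands for marked Markovian arrival process [10]. Let $p_{\rm loss}$ be the long-run fraction of arrivals that are lost. Let $s_{\min}$ and $s_{\max}$ be the smallest and largest mean service times.

The rate $\lambda$ and the service distributions have rational parameters and are **fixed**. Constants, including those in $O(\cdot)$, depend only on them. An **instance** consists of the type chain, given by its rational transition matrix and its labels, and of $N$ in unary. Polynomial time thus allows any polynomial dependence on $N$.

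## 3 Complexity of the loss probability

The proofs of the following results are given in Section 8, except for Theorem 1(b), which is proved in Appendix B.

**Theorem 1.**

(a) *If $s_{\min}<s_{\max}$ and $\lambda s_{\max}>1$, there are constants $p_0<p_1$ such that it is PSPACE-hard to distinguish instances with $p_{\rm loss}\le p_0$ from instances with $p_{\rm loss}\ge p_1$. This holds even if the transition probabilities of the type chain come from a fixed finite set.*

(b) *Otherwise,*
$$p_{\rm loss}=\Big(1-\frac1{\lambda s_{\max}}\Big)^++O(1/N)$$
*uniformly over all type chains. For each fixed $\varepsilon>0$, the loss probability can then be computed within $\varepsilon$ in polynomial time.*

When the means are far apart, the gap covers almost the whole possible range. For two types with $s_1<s_2$, define the normalized throughput
$$\theta=\lambda s_1(1-p_{\rm loss})\le 1 .$$

**Theorem 2.** *Let $L=2$, $\lambda s_1>1$ and $\sigma=s_2/s_1\ge1000$. It is PSPACE-hard to distinguish $\theta\ge1-400/\sigma$ from $\theta\le400/\sigma$.*

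Appendix B shows that $\theta\ge1/\sigma-O(1/N)$ on all these instances. The ratio in Theorem 2 is therefore optimal up to an absolute constant factor.

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there are an arrival rate and two exponential service distributions for which it is PSPACE-hard to distinguish $p_{\rm loss}\le\varepsilon$ from $p_{\rm loss}\ge1-\varepsilon$.*

*Proof.* Apply Theorem 2 with $1<\lambda s_1\le1+\varepsilon/2$ and $\sigma\ge800/\varepsilon$. ∎

The stationary densities of a colored MMFQ are products of small matrices, with one factor per color [16]. To state the FCFS analogue, write the queue content as a string $\vec\ell\in\{0,1,2\}^N$, head first, where $0$ denotes an empty place. A **matrix product of order $K$** is a function
$$F(\vec\ell\,)=\alpha V_1(\ell_1)V_2(\ell_2)\cdots V_N(\ell_N)\alpha',$$
with arbitrary real $K\times K$ matrices $V_n(\ell)$, a row vector $\alpha$ and a column vector $\alpha'$.

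**Theorem 3.** *Let $L=2$ and $1<\lambda s_1<\lambda s_2$. For every large $r$ there are an instance of size polynomial in $r$ and a state $i$ of its type chain with the following property. Let $\pi$ be the stationary distribution of the queue content given state $i$. Every matrix product $F$ with $\sum_{\vec\ell}|F(\vec\ell\,)-\pi(\vec\ell\,)|\le1/4$ has order at least $2^{r-1}$.*

**Remark 1.** Comparing $p_{\rm loss}$ with a given rational number is in PSPACE, even for the general MMAP[L]/PH[L]/1/N/FCFS queue. Indeed, the generator has exponential order and its entries are computable in polynomial time. Cramer's rule reduces the question to integer determinants and arithmetic, which need space polylogarithmic in the size of the matrix [3, 4]. In case (a) the problem is thus PSPACE-complete.

**Remark 2.** Matrix analytic algorithms are usually measured in arithmetic operations. A decision problem solvable with polynomially many exact rational operations and comparisons lies in the counting hierarchy [1]. Such an algorithm for our problem would collapse PSPACE to that hierarchy.

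## 4 Some special cases

### 4.1 Two exponential job types

For two exponential types with $\lambda s_{\max}>1$, Theorem 1 gives hardness as soon as the two service rates differ. This includes the means $1/2$ and $2$ used in the numerical examples of [16], for any rational $\lambda>1/2$.

The other classical disciplines need only polynomially many operations. For preemptive LCFS this is shown in [16]. Under processor sharing, random order or priority by type, it suffices to track the state of the type chain, the number of jobs of each type and the type in service.

### 4.2 A type chain that ignores lost jobs

Suppose the type chain moves only when a job is admitted. The types can then be generated at the start of service, which gives a queue with semi-Markov service times [14] and polynomially many states. The hardness therefore comes from lost jobs advancing the type chain.

## 5 The full queue as a two-colored fluid queue

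In Sections 5–7 there are two types with $1<\lambda s_1<\lambda s_2$. We call type-1 jobs **gray** and type-2 jobs **red**, and set
$$\nu=\lambda s_1,\qquad \sigma=s_2/s_1,\qquad \kappa=\sigma-1,\qquad R=\lceil3\sigma/\kappa^2\rceil .$$

Each job has **mass** $1/N$. We measure time by a clock that advances by $1/(\nu N)$ per arrival and is interpolated linearly between arrivals. On this clock, a unit mass takes about one time unit to serve if it is gray, and about $\sigma$ if it is red.

A **pattern** is a union of intervals in $(0,\infty)$, called the red intervals. An arrival is red exactly when its clock time lies in a red interval. A pattern thus prescribes a deterministic sequence of types. For an interval $I$ and a time $t$, define:

- $A(I)$: the total mass admitted during $I$;
- $D(I)$: the **red** mass that leaves during $I$;
- $M(t)$: the **red** mass present at time $t$.

We write $x=y\pm\eta$ for $|x-y|\le\eta$. A sample path is **$\eta$-regular up to time $T$** if $M(0)=0$ and the following two rules hold.

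**(A)** For every interval $I\subset(0,T]$ with $|I|\le1$,
$$A(I)=|I|-\kappa D(I)\pm\eta .$$

**(B)** At every time $t\in[0,T]$ the queue holds mass at least $1-\eta$, and the last of the jobs then present leaves at time
$$t+1+\kappa M(t)\pm\eta .$$

Rule (A) says that red departures slow down admissions. Rule (B) says that the sojourn time measures the red mass in the queue. By FCFS, it also implies that jobs admitted after $t$ leave after $t+1+\kappa M(t)-\eta$.

**Lemma 1.** *There are positive constants $C,c$ and an integer $T_0$ with the following property. Start the queue in any state at clock time $-T_0$, with any pattern. For $T\ge1$ and $0<\eta\le1/2$, the path is $\eta$-regular up to $T$ with probability at least $1-CTN^2e^{-c\eta^2N}$.*

The proof is given in Appendix A. The arguments from here to the end of Section 7 are deterministic. They concern a path that is $\eta$-regular over the whole period under discussion.

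**Lemma 2.** *Let $(t,t+\beta]$ be a red interval, with $\beta\le1$, during which no red job leaves. Call $e=t+1+\kappa M(t)$ its exit time. The jobs admitted in this interval have mass $\beta\pm\eta$ and leave during $(e-\eta,\,e+\sigma\beta+\sigma\eta]$. The mass of these jobs that leaves during any interval $I$ is*
$$\frac{|I\cap(e,e+\sigma\beta]|}{\sigma}\pm4\eta .$$

*Proof.* Let $0\le v\le\beta$. By (A), the mass admitted in $(t,t+v]$ is $v\pm\eta$, so $M(t+v)=M(t)+v\pm\eta$. By (B), the last job present at $t+v$ leaves at time $e+\sigma v\pm\sigma\eta$. Together with (B) at time $t$, this gives the first claim.

For a time $t'$, apply the same estimate with $v=(t'-e)/\sigma-\eta$ and with $v=(t'-e)/\sigma+\eta$, truncated to $[0,\beta]$. It shows that the mass that has left by $t'$ is within $2\eta$ of $(t'-e)/\sigma$ truncated to $[0,\beta]$. Subtracting these values at the endpoints of $I$ proves the last claim. ∎

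## 6 Running a program in the queue

A **program** has Boolean variables $x_1,\dots,x_m$ with given initial values, and $m$ instructions. Instruction $j$ replaces $x_j$ by a Boolean function of two variables. A **sweep** executes instructions $1,\dots,m$ in order. Suppose we are promised that $x_m$ has the same value after $n$ sweeps for all $n\ge2^m$. We call this value the **answer**.

Finding the answer is PSPACE-hard. To see this, take a polynomial-space machine that always halts and then stays in its final configuration. Use one variable for each gate of a circuit that computes one machine step, in topological order. Follow these by one variable per configuration bit, copying the corresponding output gate, and by a last variable recording acceptance. One sweep performs one step, and there are at most $2^m$ configurations.

By adding idle variables, we assume throughout that $m$ is even and larger than a suitable constant.

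### 6.1 From programs to moving sums

By (B), a sojourn time reveals only the sum of what is stored in the queue. We first show that such sums suffice for computation.

**Lemma 3.** *Let $q=m(3m+1)$ and $\tau=3mq$. From a program one can compute in polynomial time values $y_0,\dots,y_{2q-1}\in\{0,\dots,14\}$ and maps $g_k:\{0,\dots,14q\}\to\{0,\dots,14\}$, $k\ge2q$, with $g_{k+\tau}=g_k$, such that the recursion*
$$y_k=g_k(S_k),\qquad S_k=y_{k-2q}+\dots+y_{k-q-1}\tag{1}$$
*has the following property. The parity of $S_{n\tau+3q-1}$ is the value of $x_m$ after $n$ sweeps. The maps do not depend on the initial values of the variables.*

*Proof.* Arrange the numbers $y_k-2$ in rows $Y^{-1},Y^0,Y^1,\dots$ of length $q$, so that $Y^t_i=y_{(t+1)q+i-1}-2$. Recursion (1) allows $Y^{t+1}_i$ to be any function of
$$\Sigma^t_i=\sum_{i'\ge i}Y^{t-1}_{i'}+\sum_{i'<i}Y^t_{i'} .$$
We specify the rows and then check that they obey such a rule.

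*The rows.* Split the positions into $m$ segments of width $W=3m+1$. Segment $j$ ends at position $jW$. Put
$$l_j(t)=(j-1)W+1+\big((t-3j)\bmod3m\big)<jW .$$
Let $w_t=1$ for even $t$ and $w_t=2$ for odd $t$. Let $x^t$ hold the variables after $\lfloor t/3\rfloor$ instructions, and let $\delta_i$ be the $i$-th unit vector. Set $Y^{-1}=0$ and, for $t\ge0$,
$$Y^t=\sum_{j=1}^m w_tx_j^t\big(\delta_{l_j(t)}-\delta_{jW}\big)+B^t .\tag{2}$$
Here $B^t=0$ if $3$ divides $t$. Otherwise
$$B^t=4x^t_{j'}\delta_{j'W}+8x^t_{j''}\delta_{j''W},$$
where $x_{j'},x_{j''}$ are the arguments of the next instruction to be executed. All entries lie in $\{-2,\dots,12\}$.

Thus each bit is stored in two cancelling entries. They move one position closer in each row, until the variable is rewritten. The term $B^t$ broadcasts the two arguments.

*Reading.* If $i$ lies in segment $j$, the pairs in all other segments cancel in $\Sigma^t_i$. Hence
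$$\Sigma^t_i=w_tv-w_{t-1}v'+(\text{contribution of }B^{t-1}\text{ and }B^t),$$
where $v,v'\in\{0,1\}$, and $v=x^t_j$ whenever $i>l_j(t)$. The last term is a multiple of $4$, and the four values of $w_tv-w_{t-1}v'$ are distinct modulo $4$. So $\Sigma^t_i$ determines $v$, $v'$ and the last term. Consequently:

- every position $i>l_j(t)$ in segment $j$ can read $x_j^t$;
- if $t\equiv2\pmod3$, then $B^{t-1}=B^t$, so every position can read $4x^t_{j'}+8x^t_{j''}$.

*Writing.* If $x_j$ is not rewritten in row $t+1$, then $l_j(t+1)=l_j(t)+1$. The entries of $Y^{t+1}$ in segment $j$ then depend only on $x_j^t$, and they vanish except at positions that can read it. If $x_j$ is rewritten, then $t\equiv2\pmod 3$ and $B^{t+1}=0$. Every position can then compute the new value of $x_j$.

These rules depend only on $i$ and $t\bmod3m$. Extended arbitrarily to sums that cannot be decoded, they give the maps $g_k$.

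Finally, $S_{n\tau+3q-1}=\Sigma_q^{3mn}+2q$. As $3mn$ is even, this number has parity $x_m^{3mn}$. ∎

### 6.2 From moving sums to arrival patterns

We now realize (1) in the queue. Short red intervals, called **probes**, leave at times that reveal $S_k$. Any red arrivals offered at those times are admitted more slowly, and the missing red mass records $y_k$.

Let $Q=3q+1$ and $\Lambda=1/Q$. **Cell** $j$ is the interval $(j\Lambda,(j+1)\Lambda]$. Define
$$\gamma=R\kappa^2b,\qquad d=(14q+1)\gamma,\qquad\omega=14Rd,$$
where $b$ is chosen such that $\omega=\Lambda/(100\sigma Q)$. Note that $\gamma\ge3\sigma b$. Further, set
$$M_0=q(14Rb+\omega),\qquad H=14R(14q+1)+1,\qquad \eta=\frac{b}{Q^2H}.$$
We keep this value of $\eta$ in Sections 7 and 8. It tends to zero as $m$ grows, and $1/\eta$ is bounded by a polynomial in $m$.

For $k\ge0$ the pattern is as follows.

- **Cell $3k$** contains $14R$ red probes $(t_{k,i},t_{k,i}+b]$, where $t_{k,i}=(3k+\frac14)\Lambda+id$ and $0\le i<14R$.
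- **Cell $3k+1$, for $k\ge2q$,** contains the **bins**
$$J_{k,i,S}=c_{k,i}-\gamma S+(-b,\gamma-b],\qquad c_{k,i}=t_{k-q,i}+1+\kappa(M_0+ib),$$
for $0\le i<14R$ and $0\le S\le14q$. A bin is red if and only if $i<Rg_k(S)$. A red **filler** starts at the midpoint of the cell and brings the total red length to $\omega$.
- **Cell $3k+1$, for $k<2q$,** contains only a filler, of length $\omega-\kappa Rb\,y_k\ge0$.
- **Cell $3k+2$** is gray.

The bins of a cell are disjoint, because those with a given $i$ fill an interval of length $d$ and $c_{k,i+1}-c_{k,i}\ge d$. Their total length is $\omega$. All probes and bins lie within $\sigma Q\omega=\Lambda/100$ of the quarter point of their cell. Each cell therefore has at most $H$ red intervals, of total length at most $\omega$, at distance more than $\Lambda/5$ from its ends.

**Lemma 4.** *For any initial values and maps in (1), with values in $\{0,\dots,14\}$:*

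(i) *The red jobs admitted in cell $j$ have mass at most $2\omega$ and leave in cell $j+Q$.*

(ii) *The red mass admitted in cell $3k+1$ is $\omega-\kappa Rb\,y_k\pm\sigma H\eta$.*

*Each claim uses only the pattern up to the cell of admission. Claim (i) remains true if some cells are made gray. Claim (ii) remains true for a given $k$ if cells strictly between $3(k-q)$ and $3k+1$ are made gray.*

*Proof.* (i) By (A), the red mass admitted in a cell is at most $\omega+H\eta\le2\omega$. We use induction on $j$. During cell $j$, all red jobs present come from cells $j-Q,\dots,j$, so
$$\kappa M(t)\le2\kappa(Q+1)\omega\le\Lambda/25 .\tag{3}$$
Since $Q\Lambda=1$, rule (B) and the margin $\Lambda/5$ prove the claim.

(ii) As $Q\equiv1\pmod3$, no red job leaves in a cell $3k$. Every probe therefore has mass $b\pm\eta$. The only red jobs that leave in cell $3k+1$ come from the probes of cell $3(k-q)$, if that cell exists. By (B) and (3) they leave before the midpoint, and so before the filler starts. Rule (A) now gives the claim for $k<2q$.

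Let $k\ge2q$ and use induction. The red jobs present at time $t_{k-q,i}$ are those of cells $3(k-2q),\dots,3(k-q)-1$ and those of $i$ probes in the current cell. Hence
$$M(t_{k-q,i})=M_0+ib-\kappa Rb\,S_k\pm\sigma QH\eta .$$
The exit time of probe $i$ is therefore $c_{k,i}-\gamma S_k\pm\kappa\sigma b/Q$. For large $m$ we have $\kappa\sigma b/Q+\sigma\eta<b$, and also $\gamma-b\ge\sigma b+b$. By Lemma 2, probe $i$ leaves entirely within the bin $J_{k,i,S_k}$.

It follows that exactly $Rg_k(S_k)=Ry_k$ probes leave during red bins, while the others leave during gray bins. Summing (A) over the red intervals of the cell gives an admitted red mass of
$$\omega-\kappa Ry_k(b\pm\eta)\pm H\eta=\omega-\kappa Rb\,y_k\pm\sigma H\eta .\qquad∎$$

The error in (ii) does not grow with $k$. Earlier errors only move a probe within its bin, so **every step removes the noise of the previous steps**.

## 7 From one bit to the throughput

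One bit of the program changes the red mass by only an inverse polynomial amount. We now enlarge this difference. A **block** is a finite piece of a pattern. Times within a block are measured from its start.

### 7.1 The amplifier

Define the constants
$$u=\frac1{100R},\qquad \zeta=\frac u\kappa,\qquad f=\frac{2\sigma u}{R\kappa^2},\qquad\beta=\frac{3u}\sigma,\qquad M_*=Rf-\zeta .$$
They satisfy $f\le2u/3$, $\zeta=R\kappa f/(2\sigma)$ and $0<M_*<1/100$. Since $\sigma/\kappa\le1+R/3$, we also have $\kappa M_*\le2\sigma u/\kappa\le3Ru$.

The queue is **quiet with bias $z$** at time $t$ if $M(t)=M_*+z$ and no red job leaves in $(t,t+1/4]$.

The **amplifier block** has length $3/2$. For $i=1,\dots,R$ it has a red probe $(6iu,6iu+\beta]$ and a red window $(c_i-f/2,c_i+f/2]$, where
$$c_i=1+6iu+\kappa\big(M_*+(i-1)\beta\big).$$
Let $[x]_y$ denote $x$ truncated to $[-y,y]$.

**Lemma 5.** *Suppose the queue is quiet with bias $z$, $|z|\le2\zeta$, at the start of an amplifier block. Then it is quiet at the end, with bias*
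$$z'=\Big[\frac{R\kappa^2}{\sigma}z\Big]_\zeta+O(\eta).$$
*The mass admitted during the block is $\frac32-\kappa(M_*+R\beta+z)+O(\eta)$.*

*Proof.* By (B), the red jobs present at the start leave by time $1+\kappa M_*+2u+\eta$, which is before the first window.

All probes lie in $(0,1/4]$, so Lemma 2 applies to them. Probe $i$ has exit time $c_i+\kappa z+O(\eta)$, and $\sigma\beta=3u$. Up to $O(\eta)$, it leaves within $[c_i-2u,c_i+5u]$. As $c_{i+1}-c_i\ge6u$, it can overlap only window $i$. By Lemma 2, the mass of this probe that leaves during window $i$ is
$$\frac{f/2-[\kappa z]_{f/2}}{\sigma}+O(\eta).$$

All probes have left by $c_R+5u+O(\eta)\le1+14Ru+O(\eta)<3/2$. The jobs admitted in the windows arrive after time $1$, so they leave after time $2-\eta$. They are therefore exactly the red jobs present at time $3/2$, and the queue is quiet then. By (A), their mass is
$$Rf-\frac{R\kappa}{\sigma}\Big(\frac f2-[\kappa z]_{f/2}\Big)+O(\eta)=M_*+\Big[\frac{R\kappa^2}\sigma z\Big]_\zeta+O(\eta).$$
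The red mass that leaves during the block is $M_*+z+R\beta+O(\eta)$. Rule (A), applied to both halves of the block, gives the last claim. ∎

Since $R\kappa^2/\sigma\ge3$, repeating this block drives a small bias to $+\zeta$ or $-\zeta$, and the two outcomes have different throughputs.

### 7.2 The latch

This subsection is needed only for Theorem 2. Let $\sigma\ge1000$, so that $R=1$ and $u=1/100$. Put
$$a=1/200,\qquad t_*=\sigma a+1/2,\qquad\Pi=t_*+1+a .$$
The **latch block** has length $\Pi$. Its red intervals are a window $(0,a]$ and a probe $(t_*,t_*+3a/\sigma]$. At the start of a latch block, the queue is called

- **fast** if $M(0)\le4a/\sigma$ and $A((0,a])\le2a/\sigma$;
- **slow** if $M(0)\le4a/\sigma$ and no red job leaves in $(0,a]$.

The **entry block** has length $\Pi'=6/5+\kappa M_*-u+a$. Its only red interval is the probe $(1/5,1/5+3a/\sigma]$.

**Lemma 6.**

(i) *Suppose the queue is quiet at the start of an entry block. At the end it is fast if the bias was $-\zeta+O(\eta)$, and slow if the bias was $\zeta+O(\eta)$.*

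(ii) *A latch block that starts fast admits mass at least $\Pi-1$ and ends fast.*

(iii) *A latch block that starts slow admits mass at most $2$ and ends slow.*

*Proof.* Suppose Lemma 2 applies to a probe of length $3a/\sigma$ with exit time $t-a+O(\eta)$. Then $D((t,t+a])\ge a/\sigma-4\eta$, so by (A),
$$A((t,t+a])\le a/\sigma+O(\eta)\le2a/\sigma .\tag{4}$$

(i) The old red jobs leave by $1+\kappa M_*+u+O(\eta)<\Pi'$. Hence $M(\Pi')\le3a/\sigma+\eta\le4a/\sigma$. For negative bias, the probe has exit time $\Pi'-a+O(\eta)$ and (4) applies. For positive bias, its exit time is $\Pi'+3a+O(\eta)$, so no red job leaves in $(\Pi',\Pi'+a]$.

(ii) We have $M(a)\le6a/\sigma$, and these jobs leave by $1+7a+\eta<t_*$. The probe thus finds no red jobs and has exit time $\Pi-a$. By (4), the block ends fast. The red mass that leaves during the block is at most $10a/\sigma$. By (A), the admitted mass is at least $\Pi-10a-O(\eta)\ge\Pi-1$.

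(iii) Lemma 2 applies to the window, whose exit time lies in $[1,1+4a]$. Its jobs, and all older ones, leave by $1+4a+\sigma a+\sigma\eta<\Pi$. By (A), the admitted mass is at most
$$\Pi-\kappa a+O(\eta)=\tfrac32+2a+O(\eta)\le2 .$$
By Lemma 2, jobs of the window with mass at least $1/(2\sigma)-4\eta$ leave after $t_*$. Thus $\kappa M(t_*)\ge1/4$. By (B), jobs admitted after $t_*$ leave after $t_*+5/4-\eta>\Pi+a$. So no red job leaves in $(\Pi,\Pi+a]$. Finally, $M(\Pi)\le3a/\sigma+\eta$ by (A). ∎

## 8 Proofs of the main theorems

### 8.1 Proof of Theorems 1(a) and 2

**Reduction to two colors.** For Theorem 1(a) we use only a type of smallest mean and a type of largest mean. Red jobs get the latter type. If $\lambda s_{\min}>1$, gray jobs get the former. Otherwise, each gray job independently gets the latter type with a fixed rational probability below $1$, and the former otherwise. We choose this probability so that the mean gray service time exceeds $1/\lambda$. The mixture is again PH, and the coin can be built into the type chain. We may therefore work in the setting of Section 5.

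**The instance.** Given a program, the type chain runs through independent cycles made of the following blocks.

1. A gray block of length $T_0$. Its end is clock time $0$ of the cycle.
2. The first $6q$ cells of Section 6.2, which load the initial values.
3. $U$ copies of the **loop block**, which consists of the next $3\tau$ cells. By periodicity of the maps, these copies continue the pattern of Section 6.2.
4. The **exit block**. It starts with $3q$ cells, which are all gray except cell $3k_*+1$, where $k_*=U\tau+3q-1$. That cell is built from the map that sends even sums to $2$ and odd sums to $0$. These cells are followed by a stretch of length $1/4$, whose initial part of length $M_*-\omega+\kappa Rb$ is red.
5. $n_0=\lceil\log_2(\zeta/z_0)\rceil+1$ amplifier blocks, where $z_0=\kappa Rb/2$. For Theorem 2, an entry block follows.
6. $U'$ copies of the **hold block**. This is the amplifier block for Theorem 1 and the latch block for Theorem 2.

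Up to translation, the exit block does not depend on $U$. The counts $U$ and $U'$ are independent and geometric on $\{1,2,\dots\}$, with means $2^{2m}$ and $2^{3m}$.

Let $N$ be the least integer with $N\ge m^2/\eta^2$ for which every block length is a multiple of $1/(\nu N)$. The block lengths have a common denominator of size $O(Q)$, so $N$ is polynomial in $m$.

The type chain records the position of the current arrival within the blocks listed above, together with one flag. During the first $2m$ arrivals of a loop block, or the first $3m$ of a hold block, it tosses a fair coin per arrival. The flag records whether all tosses were heads. If so, the chain moves on at the end of the block, and otherwise it repeats the block. Restricted to its reachable states, this chain is irreducible. It can be constructed in polynomial time, and its transition probabilities lie in a fixed finite set.

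**A good cycle.** Let $x\in\{0,1\}$ be the answer of the program. Call a cycle **good** if $U\ge2^m$ and its path is $\eta$-regular up to its end.

Consider a good cycle, and let $t_1$ be the end of the cells of the exit block. By Lemma 4(i), the red jobs present at $t_1$ are those admitted in cell $3k_*+1$. They leave after $t_1+1-2\Lambda>t_1+1/2$. By Lemmas 3 and 4(ii), their mass is $\omega-2\kappa Rb(1-x)\pm\sigma H\eta$. At the end of the exit block the queue is therefore quiet, with bias
$$(2x-1)\kappa Rb\pm(\sigma H+1)\eta .$$
For large $m$, this bias has the sign of $2x-1$ and absolute value in $[z_0,2\zeta]$. Moreover, the error in Lemma 5 is at most $z_0$, and $z_0\le\zeta/2$.

Each amplifier block thus preserves the sign of the bias and gives
$$\min(2|z|,\zeta/2)\le|z'|\le2\zeta .$$
After $n_0$ or more such blocks, the bias is $(2x-1)\zeta+O(\eta)$.

For Theorem 1, Lemma 5 shows that every hold block admits mass $\theta_x+O(\eta)$ per unit time, where
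$$\theta_x=1-\tfrac23\big(\kappa M_*+\kappa R\beta+(2x-1)u\big),\qquad\theta_0-\theta_1=\tfrac43u .\tag{5}$$
For Theorem 2, Lemma 6 shows that this rate is at least $1-1/\Pi$ if $x=0$, and at most $2/\Pi$ if $x=1$.

**Long-run averages.** Let $T$ be the length of a cycle and $T_h$ the total length of its hold blocks. As $m\to\infty$,
$$E[T-T_h]\le\mathrm{poly}(m)\,2^{2m}=o(E[T]),\qquad E[T^2]\le2^{O(m)} .$$
The types are independent of the arrival times and of the queue at the start of the cycle. We can therefore apply Lemma 1 conditionally on $U$ and $U'$. Since $P[U<2^m]\le2^{-m}$ and $\eta^2N\ge m^2$,
$$E[T\,\mathbf 1_{\text{not good}}]\le E[T-T_h]+2^{-m}E[T_h]+CN^2e^{-cm^2}E[T^2]=o(E[T]).\tag{6}$$
This holds uniformly over the state of the queue at the start of the cycle. The mass admitted in any block is at most $\nu$ times its length. Hence everything outside the hold blocks of good cycles contributes $o(E[T])$ to both the expected length and the expected admitted mass of a cycle.

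By the choice of units, $\theta=\nu(1-p_{\rm loss})$ is the long-run admitted mass per unit of clock time. The queue states at the starts of cycles form a finite Markov chain, so the Markov renewal reward theorem applies.

For Theorem 1 it gives $\theta=\theta_x+o(1)$. By (5), we can take any constants
$$1-\theta_0/\nu<p_0<p_1<1-\theta_1/\nu .$$
For Theorem 2 it gives $\theta\ge1-1/\Pi-o(1)$ if $x=0$, and $\theta\le2/\Pi+o(1)$ if $x=1$. The claim follows from $\Pi>\sigma/200$. ∎

**Remark 3.** If the Poisson process may be interrupted, both hardness results hold at arbitrarily small average load. Insert a phase without arrivals before each cycle, with an exponential duration whose mean is a large multiple of the mean cycle duration. Its rate needs polynomially many bits. The estimates above hold for every initial state, so they are unaffected.

### 8.2 Proof of Theorem 3

Let $m=2r$, and use the instructions $x_j:=x_j$ and $x_{r+j}:=x_j$ for $j\le r$. A cycle now consists of items 1–3 only. In each cycle, $(x_1,\dots,x_r)$ is initialized to a fresh uniform string $\xi\in\{0,1\}^r$, and the other variables to zero. By (2), segment $j$ of row $Y^0$ depends only on $x_j$. The type chain therefore needs to remember only one of these bits at a time, and it still has polynomial size.

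Let $i$ be the state reached at the last arrival of a loop block that is about to be repeated. Poisson arrivals see time averages, so $\pi$ is the long-run distribution of the content seen by the next arrival.

Consider such a block ending at time $t_0$ in a regular cycle. By Lemma 4(i), the red jobs seen are exactly those of the last $3q$ cells. By (A), (B) and the bound in (3), a red job admitted at time $t$ is in position
$$N\big(1-(t_0-t)\pm(\Lambda/25+4\eta)\big).$$
This error is smaller than the margin $\Lambda/5$. The red mass of each cell can thus be found by counting red jobs in a fixed range of positions, and these ranges are disjoint and in order.

By Lemma 4(ii), these masses determine a row $Y^{3mn}$ with $n\ge1$. This row has entry $-x_j$ at position $jW$, and the variables equal $(\xi,\xi)$. So there is a fixed cut of the queue, together with maps $\phi$ and $\psi$ from the two sides to $\{0,1\}^r$, such that $\phi=\psi=\xi$ in regular cycles.

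The string $\xi$ is independent of $U$. As in (6), irregular cycles account for a fraction $o(1)$ of the visits to $i$. Under $\pi$, the pair $(\phi,\psi)$ is therefore within $o(1)$ in total variation of $(\xi,\xi)$.

Now let $F$ be a matrix product of order $K$ as in the theorem. Let $\hat F$ be the $2^r\times2^r$ matrix whose $(v,v')$ entry is the sum of $F$ over all strings with $\phi=v$ and $\psi=v'$. Splitting the product at the cut shows that $\hat F$ has rank at most $K$. The entries of $2^{-r}I-\hat F$ have total absolute value at most $1/4+o(1)\le1/2$.

Let $P_0$ be the orthogonal projection on the kernel of $\hat F$. Its entries lie in $[-1,1]$, so
$$2^{-r}(2^r-K)\le2^{-r}\operatorname{tr}P_0=\operatorname{tr}\big((2^{-r}I-\hat F)P_0\big)\le\tfrac12 .$$
Hence $K\ge2^{r-1}$. ∎

## 9 Conclusions and future work

We showed that the state-space explosion which colored MMFQs remove from the finite LCFS queue is inherent in the finite FCFS queue, unless P = PSPACE. For Poisson arrivals and fixed PH services, we classified exactly when the loss probability is hard to approximate additively.

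These are worst-case results. The type chain is part of the input, and the polynomials in the reduction have high degree. It remains open what happens for a fixed type chain as $N$ grows, and whether rapid mixing of the type chain makes efficient approximation possible.

## Appendix A: Proof of Lemma 1

Put $\epsilon=\eta/(\sigma+4)$. We may assume $\epsilon N\ge1$, since otherwise the bound is trivial for large $C$.

**Concentration.** Number the services $j=1,2,\dots$, starting with the one in progress if there is one. Let $G_j$ be the number of arrivals during service $j$. Let $\nu_j=\nu$ if the job is gray and $\nu_j=\sigma\nu$ if it is red.

Given the history at the start of service $j$, the variable $G_j$ counts Poisson points during a PH time. It has one of finitely many distributions, each with a geometric tail, and its mean is $\nu_j$ for $j\ge2$. For small $|\vartheta|$, the conditional mean of $e^{\vartheta(G_j-\nu_j)}$ is therefore at most $e^{O(\vartheta^2)}$ for $j\ge2$, and is bounded for $j=1$.

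Let $C_0=\nu+4+2/(\nu-1)$. By Chernoff's bound, any given run of at most $C_0N$ consecutive services satisfies
$$\Big|\sum_j(G_j-\nu_j)\Big|\le\epsilon N\tag{7}$$
except with probability $O(e^{-c\eta^2N})$. Take a union bound over such runs among the first $C_0N(T+T_0+1)$ services. These include the services of all jobs admitted by time $T$, and the next one. There are $O(TN^2)$ runs, so it remains to show that (7) implies regularity.

**The queue stays almost full.** Let $X_j$ be the number of jobs left behind by departure $j$, and let $X_0$ be the initial number. Then
$$X_j=\min\big(\max(X_{j-1},1)+G_j,\,N\big)-1 .\tag{8}$$
Thus $Z_j=N-1-X_j$ satisfies $Z_j\le(Z_{j-1}+1-G_j)^+$. Iterate this inequality $j_0=\lceil2N/(\nu-1)\rceil$ times and use (7). For $j\ge j_0$ we obtain
$$Z_j\le\max\big(N-j_0(\nu-1)+\epsilon N,\ \epsilon N\big)=\epsilon N .$$
From departure $j_0$ on, the queue therefore holds mass at least $1-2\epsilon$, and the server is never idle. At most $j_0(\sigma\nu+1)+N$ arrivals precede this departure. It thus occurs within a constant clock time $T_1$ of the start, where $T_1$ does not depend on $T_0$.

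**The two rules.** Consider a later interval $I$ containing $n\le C_0N-1$ departures, of which $n'$ are red. It contains all of the corresponding services except possibly the first. It is contained in the union of these services and the next one. By (7), it contains $\nu(n+\kappa n')\pm(\epsilon N+\sigma\nu)$ arrivals. Hence
$$|I|=\frac{n+\kappa n'}N\pm(\sigma+2)\epsilon .\tag{9}$$

If $|I|\le1$, then $n\le N+\nu N+1$, so (9) applies. The queue is almost full at both ends of $I$, so $A(I)=n/N\pm2\epsilon$. This gives (A).

For (B), let $I$ run from $t$ until the departure of the last job present at $t$. By FCFS, $n/N\in[1-2\epsilon,1]$ and $n'/N=M(t)$. Again (9) gives the claim.

Finally, take $T_0=\lceil T_1+\sigma+1\rceil$. Applying the last estimate at time $T_1-T_0$ shows that all initial jobs have left by time $0$. All arrivals up to time $0$ are gray, so $M(0)=0$. ∎

## Appendix B: Proof of Theorem 1(b)

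We may assume $N\ge2$. Consider (8) in stationarity. Let $X$ and $X'$ be the numbers of jobs left by two consecutive departures, and let $G$ be the number of arrivals during the second service. Given the history at the start of that service, $G$ has mean in $[\lambda s_{\min},\lambda s_{\max}]$ and bounded second moment.

**Suppose $\lambda s_{\max}\le1$.** Put $Y=\max(X,1)+G-1$. Then $X'=\min(Y,N-1)$, and $Y-X'$ jobs are lost between the two departures. We have
$$Y^2\ge X'^2+2(N-1)(Y-X'),\qquad E[Y^2]\le E[X^2]+O(1).$$
Since $E[X'^2]=E[X^2]$, the mean number of losses per departure is $O(1/N)$. Hence $p_{\rm loss}=O(1/N)$.

**Suppose $\lambda s_{\min}\ge1$.** Put $Z=N-1-X$ and $Z'=N-1-X'$. Then $Z'=(Z-\mathbf 1_{X=0}-(G-1))^+$, where $Z-\mathbf 1_{X=0}\ge0$. Therefore
$$E[Z'^2]\le E[Z^2]-(2N-3)P[X=0]+O(1),$$
which gives $P[X=0]=O(1/N)$. The mean number of arrivals per departure is $E[G]+P[X=0]$, so
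$$\lambda s_{\min}\le\frac1{1-p_{\rm loss}}\le\lambda s_{\max}+O(1/N).$$
This also proves the bound on $\theta$ stated after Theorem 2.

In case (b), either $\lambda s_{\max}\le1$ or $\lambda s_{\min}=\lambda s_{\max}>1$, so the formula follows. For a fixed $\varepsilon$, the formula is accurate enough once $N$ exceeds a constant. For smaller $N$, the number of states of the queue is a constant times that of the type chain, and Gaussian elimination takes polynomial time. ∎
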